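# A Convergence Dichotomy for Gradient Flow Approaches to Equality Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which members of a family of gradient flows for equality constrained optimization converge when no constraint qualification is imposed in the limit. The flows add to the projected gradient a correction under which the constraints obey $\dot g=-\rho(G)g$. Here $G$ is the Gram matrix of the constraint gradients, and $\rho$ is a positive $C^1$ function which is bounded near zero. If $\rho$ is constant and the data are analytic, every bounded trajectory on which $G$ is non-singular at all finite times has finite length. For every other $\rho$, including that of Wang, Yang and Teo, the flow is universal: any bounded orbit of any polynomial vector field is reproduced asymptotically, after a change of time, by some coordinates of such a trajectory for a suitable problem. This problem has a convex quadratic objective, a linear subspace as feasible set, a global error bound and only one redundant constraint. For the Wang–Yang–Teo flow the constraints are quadratic, and the result extends to its $\theta$-discretization with step sizes between any two prescribed positive bounds.

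## 1 Introduction

Nonlinear equality constraints arise in design, control and machine learning, and it is often too expensive to satisfy them at every iteration. A long-standing alternative is to follow an ordinary differential equation with two terms. One decreases the objective along the level sets of the constraint map $g$, and the other drives $g$ to zero. Tanabe [16], Yamashita [21] and Evtushenko and Zhadan [8] use a Newton direction for the second term. Wang, Yang and Teo [20] use the gradient of $\|g\|^2$, and discretize the equation by a linearly implicit scheme with a parameter $\theta$. The latter correction also appears in landing flows [9, 14]. An account of these methods can be found in [10].

Under the linear independence constraint qualification (LICQ), the choice of correction makes little difference to the theory. For instance, [14] shows for a whole family of corrections that all accumulation points are stationary. Much less is known when the constraint gradients become dependent, an issue raised in [20] and, for feasible flows, in [13]. Whole-sequence convergence theorems for sequential quadratic programming, such as those of [2], also use qualification conditions.

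Without constraints, degeneracy does not prevent convergence. Bounded gradient trajectories of an analytic function have finite length (Łojasiewicz [12], see also [11]), and according to the recent preprints [4, 6] they do not even oscillate. Both terms of the flow in [20] are built from gradients of analytic functions, and they are orthogonal. It is therefore natural to ask whether Łojasiewicz's theorem holds for this flow without a constraint qualification.

In this paper we answer the question for all corrections under which $\dot g=-\rho(G)g$, with $\rho$ positive, $C^1$ and bounded near zero. We consider bounded trajectories which satisfy LICQ at every finite time, and assume nothing about their accumulation points. For the Newton correction, where $\rho$ is constant, we show that all such trajectories converge when the data are analytic. Our main result is that this is the only choice of $\rho$ with this property. Every other choice can reproduce arbitrary bounded polynomial dynamics, including quasi-periodic and chaotic motion, on a convex problem described with a single redundant constraint. We also give a least norm problem for which an open set of trajectories winds forever towards a circle containing no stationary point. Both results extend to the algorithm of [20], for every $\theta\in[0,1]$ and step sizes between prescribed positive bounds. They do not contradict the local theorems of [20], which assume LICQ at the solution.

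The convergence result is the easier half, and its proof adapts arguments of Kurdyka [11] and of Daniilidis and Drusvyatskiy [3]. For the other half we show that one redundant equation can act on the flow as a non-integrable constraint on the velocity. Gradients projected onto non-integrable distributions can have limit cycles, as shown by Dinh, Kurdyka and Orro [5]. The difficulty here is that the null spaces of a Jacobian are always integrable, so the effect has to come from the interaction of the two terms of the flow. Universality theorems for other classes of equations are given in [15, 17].

## 2 Problems with equality constraints

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are real analytic and $m\le n$. We call it **Problem 1**. Let $f_x$ be the gradient of $f$, $g_x$ the Jacobian of $g$, and $G=g_xg_x^\top$. A feasible point is *stationary* if $f_x$ lies in the range of $g_x^\top$ there. A point is *regular* if $G$ is non-singular there, and *singular* otherwise. At a regular point, $Q=I-g_x^\top G^{-1}g_x$ is the orthogonal projector onto the null space of $g_x$.

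Throughout the paper, $\rho:(0,\infty)\to(0,\infty)$ is a $C^1$ function which is bounded on $(0,1]$. On the set of regular points we consider the flow

$$\dot x=X(x):=-Qf_x-g_x^\top G^{-1}\rho(G)\,g. \tag{2}$$

A Lipschitz function of a real variable induces a Lipschitz function of symmetric matrices, so $X$ is locally Lipschitz. Multiplication by $g_x$ gives

$$\frac{d}{dt}g=-\rho(G)g. \tag{3}$$

The choice $\rho\equiv\tau$ is the Newton correction, and $\rho(\lambda)=\tau\lambda$ gives the flow of [20]. The choice $\rho(\lambda)=\tau\lambda/(\lambda+\lambda_0)$ with $\lambda_0>0$ is a Levenberg–Marquardt correction. A *regular trajectory* is a solution of (2) on $[0,\infty)$ consisting of regular points. Its accumulation points may be singular.

We shall use the following facts on globally subanalytic sets and maps, called *definable* below (cf. [7]). This class contains the restrictions of $f$, $g$ and their derivatives to a closed ball. It is closed under algebraic operations, rational powers, Boolean operations and projections, and hence under suprema and infima. A definable family of non-empty sets has a definable selection. A definable function of $v>0$ has a convergent Puiseux expansion at $0$. In particular, if it is bounded, its derivative is $O(v^{\beta-1})$ for some rational $\beta\in(0,1]$.

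The letters $c$ and $C$ denote positive constants which may change from line to line. The first theorem treats the Newton correction.

**Theorem 2.1** *Let $\rho\equiv\tau$. Then every bounded regular trajectory has finite length and converges to a feasible point. Moreover, $\liminf_{t\to\infty}\|Qf_x\|=0$ along the trajectory.*

PROOF. Put $g^0=g(x(0))$ and $\varepsilon(t)=e^{-\tau t}$. By (3), $g(x(t))=\varepsilon(t)g^0$. Take a closed ball $\mathcal B$ containing the trajectory, and define

$$\Sigma=\{(x,\varepsilon): x\in\mathcal B\text{ is regular},\ 0<\varepsilon\le1,\ g(x)=\varepsilon g^0\}.$$

With $T=Qf_x$ and $N=g_x^\top G^{-1}g^0$, the flow is $\dot x=-T-\tau\varepsilon N$. Along any differentiable curve in $\Sigma$ we have $g_xx'=\varepsilon'g^0$, and so

$$(I-Q)x'=\varepsilon'N. \tag{4}$$

We first bound $N$. Let $\bar N(\varepsilon)\in[0,\infty]$ be the supremum of $\|N(x)\|$ over $(x,\varepsilon)\in\Sigma$. Choose a definable curve $(\tilde x(\varepsilon),\varepsilon)\in\Sigma$ on which $\|N\|\ge\min\{\bar N(\varepsilon)/2,1/\varepsilon\}$. By (4), this minimum is at most $\|\tilde x'(\varepsilon)\|=O(\varepsilon^{\beta-1})$. Hence $\bar N(\varepsilon)=O(\varepsilon^{\beta-1})$. Using (4) again, we find $C_1>0$ such that

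$$|f'-T^\top x'|\le C_1|(\varepsilon^\beta)'| \tag{5}$$

along every differentiable curve in $\Sigma$, wherever $\varepsilon$ is small.

It follows that $f+C_1\varepsilon^\beta$ is eventually non-increasing on the trajectory. Thus $f(x(t))$ has a limit $f^*$. Define on $\Sigma$

$$E=f-f^*+2C_1\varepsilon^\beta,\qquad D=\|T\|+\varepsilon^{\beta/2}.$$

For large $t$, (5) and the bound on $N$ give

$$\dot E\le-cD^2,\qquad \|\dot x\|\le CD. \tag{6}$$

In particular, $E$ eventually decreases strictly to zero.

For small $v>0$ let $\underline D(v)$ be the infimum of $D$ on $\Sigma\cap\{E=v\}$. Either $\underline D(v)\ge cv^\vartheta$ for some $\vartheta\in(0,1)$, or $\underline D(v)=O(v)$. In the second case there is a definable curve in $\Sigma$, parametrized by $v$, on which $E=v$ and $D=O(v)$. On this curve

$$T=O(v),\qquad x'=o(1/v),\qquad \varepsilon^\beta=O(v^2),\qquad(\varepsilon^\beta)'=O(v).$$

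Then (5) yields $1=E'\le\|T\|\|x'\|+3C_1|(\varepsilon^\beta)'|\to0$, which is impossible.

Therefore $D\ge cE^\vartheta$ on a tail of the trajectory. By (6),

$$-\frac{d}{dt}E^{1-\vartheta}\ge c\|\dot x\|,$$

so the length is finite. The limit is feasible because $g=\varepsilon g^0\to0$. The last assertion holds because $\|T\|^2$ is integrable by (6). □

The next theorem shows where a failure of convergence must be sought for the flow of [20]. Its proof is a routine use of the Łojasiewicz inequality [12]: near any point $\bar x$ of an analytic Riemannian manifold, an analytic function $\varphi$ satisfies $|\varphi-\varphi(\bar x)|^\vartheta\le C\|\operatorname{grad}\varphi\|$ for some $\vartheta\in[1/2,1)$.

**Theorem 2.2** *Let $\rho(\lambda)=\tau\lambda$. If a bounded regular trajectory has a regular accumulation point, then it converges to this point, and the point is stationary. If there are only finitely many singular points, every bounded regular trajectory converges.*

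PROOF. For $V=\|g\|^2/2$ we have $\dot V=-\tau\|V_x\|^2$, so $V$ decreases to a limit $V^*$. Applying the Łojasiewicz inequality on the compact set of accumulation points gives $-\frac{d}{dt}(V-V^*)^{1-\vartheta}\ge c\|V_x\|$ for large $t$, as long as $V>V^*$. Thus $\|V_x\|$ is integrable. With $T=Qf_x$ we have $\dot f=-\|T\|^2-\tau f_x^\top V_x$. Hence $f(x(t))$ converges and $\|T\|^2$ is integrable.

Let $\bar x$ be a regular accumulation point. The speed is bounded near $\bar x$, so the trajectory spends infinite time in each neighbourhood of $\bar x$. Therefore $V_x(\bar x)=0$ and $T(\bar x)=0$, which means that $\bar x$ is feasible and stationary.

Put $E=f-f(\bar x)+C_1\|g\|$ and $D=\|T\|+\|g\|^{1/2}$. For large $C_1$, (6) holds near $\bar x$. The distance to the feasible manifold is $O(\|g\|)$ there, so the Łojasiewicz inequality on that manifold gives $|E|^\vartheta\le CD$ for some $\vartheta\in[1/2,1)$. The length of any arc in a fixed small ball about $\bar x$ is thus bounded by a constant times the decrease of $\operatorname{sgn}(E)|E|^{1-\vartheta}$ along it. Since $E(x(t))\to0$, the trajectory eventually stays in the ball and converges to $\bar x$.

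The last assertion follows because the set of accumulation points is connected. □

**Remark 2.1.** The limit in Theorem 2.1 satisfies the approximate KKT condition of [1]. If it is singular, it need not be stationary. An example is given in Test 1 of Section 6.

## 3 Problems with a redundant constraint

We now construct the problems on which the flow fails to converge. Write $x=(u,y)\in\mathbb R^d\times\mathbb R^{m-1}$. The constraints will have the following property.

**(R)** $g(u,y)=B(u)y$, where $B$ is a polynomial $m\times(m-1)$ matrix. The first $m-1$ rows of $B$ form an invertible matrix whose inverse is bounded on $\mathbb R^d$.

Under (R) the feasible set is the subspace $\{y=0\}$, and the distance to it is at most $C\|g\|$ everywhere. The first $m-1$ constraints already define this subspace, and they satisfy LICQ at every point. Only the last constraint is redundant.

We treat two situations together. In both, $\delta\in(0,1)$ is a small number which is chosen last.

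**Case A.** Let $\Phi$ be a polynomial vector field on $\mathbb R^{d-1}$. Write $u=(\xi,z)$ with $z\in\mathbb R$, and put

$$F(u)=(\Phi(\xi),0),\qquad f=\tfrac12z^2,\qquad a=z.$$

Let $U\subset\mathbb R^d$ be a bounded open set on whose closure $F\ne0$.

**Case B.** Let $d=2$ and $U=\{1/2<\|u\|<2\}$, and put

$$z=\tfrac12(\|u\|^2-1),\qquad F(u)=(-u_2,u_1),\qquad f=\tfrac\delta2\|x\|^2,\qquad a=\delta.$$

In both cases $z_u$ and $F$ are orthogonal and non-zero on $\bar U$, and

$$f_u=az_u,\qquad\|f_y\|\le\|y\|,\qquad z\le a\le\delta\ \text{ whenever } 0<z<\delta. \tag{7}$$

Fix $\kappa>0$ and define the polynomials

$$\nu=(\nu_1,\dots,\nu_d)^\top=z_u+\kappa zF,\qquad\nu_0=-u^\top\nu. \tag{8}$$

Note that $\nu\ne0$ on $\bar U$. For small $z$, the projection of $-z_u$ onto the hyperplane $\nu^\perp$ is close to $\kappa zF$. Our aim is therefore to confine $\dot u$ to this hyperplane. The hyperplane will be stored in the direction of $y$, and the correction term will keep that direction up to date while $y$ tends to zero.

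We say that a symmetric matrix $M$ *selects* a unit vector $w$ *with gap* $\gamma>0$ if $Mw=\lambda w$ for some $\lambda\ge\gamma$, and all eigenvalues of $M$ on $w^\perp$ are at least $\lambda+\gamma$.

**Lemma 3.1** *Let $\rho$ be non-constant. There are constants $\sigma,\varepsilon,\gamma>0$, a polynomial matrix $A(u)$ and a smooth unit vector $w(u)$, all independent of $\delta$, such that the map*

$$g(u,y)=\sigma\begin{pmatrix}\ell\\ \varepsilon^2\big(\ell_0+\sum_{j=1}^du_j\ell_j\big)\end{pmatrix},\qquad \ell=(\ell_0,\dots,\ell_{m-2})^\top=A(u)y, \tag{9}$$

*satisfies (R) and has the following properties for $u\in\bar U$.*

1. *If $L(u)y:=(\ell_1,\dots,\ell_d)^\top$, then $L(u)w(u)$ is a positive multiple of $\nu(u)$.*
2. *The matrix $M(u):=\rho(B(u)^\top B(u))$ selects $w(u)$ with gap $2\gamma$.*

*The degree of $g$ is at most three. It is at most two if $\rho'$ is positive somewhere.*

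PROOF. We begin with the usual companion-type linearization of polynomials. Write $\nu_j=\sum_\alpha\nu_{j\alpha}u^\alpha$ for $0\le j\le d$, where $\alpha$ runs over all multi-indices up to a common degree. For each $\alpha\neq0$ fix an index $i$ with $\alpha_i>0$, and let $\alpha^-$ be obtained by lowering $\alpha_i$ by one. Consider the linear equations

$$p_j-\sum_\alpha\nu_{j\alpha}q_\alpha=0\quad(0\le j\le d),\qquad q_\alpha-u_iq_{\alpha^-}=0\quad(\alpha\ne0)$$

in the unknowns $(p_0,\dots,p_d,(q_\alpha))$. Their matrix $P(u)$ is affine in $u$. For any right-hand side and any value of $q_0$, they have a unique solution by substitution. Thus $P(u)$ has full row rank, and its null space is spanned by $\mu(u)=(\nu_0,\dots,\nu_d,(u^\alpha))$. Put

$$S(u)=\begin{pmatrix}0&P(u)^\top\\-P(u)&0\end{pmatrix},\qquad w(u)=\frac{(\mu(u),0)}{\|\mu(u)\|}.$$

Then $S$ is skew-symmetric and its null space is spanned by $w$. We let $m-1$ be the order of $S$.

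If $\rho'$ is positive somewhere, choose $\sigma$ with $\rho'(\sigma^2)>0$ and let $A=I+\varepsilon S$. Otherwise choose $\sigma$ with $\rho'(\sigma^2)<0$ and let $A=I+\varepsilon S+\varepsilon^2S^2$. In the two cases we have, respectively,

$$A^\top A=I+\varepsilon^2S^\top S,\qquad A^\top A=I-\varepsilon^2S^\top S+\varepsilon^4(S^\top S)^2.$$

Both matrices are at least $\frac34I$ for every $u$, and so (R) holds.

The unknown $p_j$ occurs in only one equation, and that equation has constant coefficients. Hence the rows of $S$ and $S^2$ numbered $0,\dots,d$ are constant, and $\ell_0,\dots,\ell_d$ do not depend on $u$. This gives the bounds on the degree.

Since $Aw=w$, we have $Lw=\nu/\|\mu\|$, which is property 1. By (8), the last component of (9) vanishes at $y=w$. Therefore $B^\top Bw=\sigma^2w$. Uniformly on $\bar U$,

$$B^\top B=\sigma^2\big(I\pm\varepsilon^2S^\top S+O(\varepsilon^4)\big),$$

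where the sign is that of $\rho'(\sigma^2)$. The eigenvalues $\omega^2$ of $S^\top S$ on $w^\perp$ are bounded above and away from zero on $\bar U$. The eigenvalues of $M$ on $w^\perp$ are thus

$$\rho(\sigma^2)+\sigma^2|\rho'(\sigma^2)|\,\omega^2\varepsilon^2+o(\varepsilon^2),$$

while $Mw=\rho(\sigma^2)w$. Property 2 follows by fixing $\varepsilon$ small enough. □

From now on $g$ is any map of the form (9) with (R) and properties 1 and 2. For $y\ne0$ put

$$r=\|y\|,\qquad\eta=y/r,\qquad e=\eta-(w^\top\eta)w.$$

We work in the non-empty open set

$$\mathcal W=\{(u,y):\ u\in U,\ \ 0<z<\delta,\ \ 0<r<z^4,\ \ \|e\|<\sqrt a\,z\}.$$

Constants in estimates on $\mathcal W$ may depend on $F$, $U$, $\kappa$, $\rho$ and $g$, but not on $\delta$. The following lemma gives the form of the flow in this set.

**Lemma 3.2** *For small $\delta$, all points of $\mathcal W$ are regular, and the solutions of (2) in $\mathcal W$ satisfy*

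$$\dot u=\kappa az\,\big(F(u)+O(\sqrt a)\big), \tag{10}$$

$$\dot z=-\kappa^2az^2\big(\|F(u)\|^2+O(\sqrt a)\big), \tag{11}$$

$$\dot y=-M_t\,y+O(azr), \tag{12}$$

*where $M_t$ is uniformly bounded and selects $w(u(t))$ with gap $\gamma$.*

PROOF. By property 1, $Ly$ is a non-zero multiple of a vector

$$\tilde\nu=z_u+\kappa zF+O(\|e\|),$$

which is bounded away from zero. The map $(u,y)\mapsto(u,\ell)$ is a diffeomorphism. Reading (9) in the coordinates $(u,\ell)$, we see that $g_x$ has full row rank when $Ly\neq0$. We also see that its null space is

$$\{(v,Rv):v\perp Ly\},\qquad Rv:=-A^{-1}\Big(\sum_jv_j\frac{\partial A}{\partial u_j}\Big)y.$$

The matrix $R=R(u,y)$ is linear in $y$. Let $\Pi$ be the orthogonal projector of $\mathbb R^d$ onto $(Ly)^\perp$. The normal equations for the projection of $f_x$, together with (7), give

$$Qf_x=(v,Rv),\qquad v=(I+\Pi R^\top R\,\Pi)^{-1}\Pi(f_u+R^\top f_y)=a\Pi z_u+O(r^2). \tag{13}$$

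Now $\Pi\tilde\nu=0$. Also $\tilde\nu^\top F=O(z)$, so that $\Pi F=F+O(z)$. Hence

$$\Pi z_u=-\kappa z\big(F+O(\sqrt a)\big). \tag{14}$$

We turn to the correction term. Set $\rho(0)=0$ and $H=g_x^\top g_x$. Since $g$ is linear in $y$, we have $g=g_x\binom0y$. The singular value decomposition of $g_x$ then gives

$$g_x^\top G^{-1}\rho(G)g=\rho(H)\binom0y,\qquad H=\begin{pmatrix}0&0\\0&B^\top B\end{pmatrix}+O(r).$$

By (R), the eigenvalues of $B^\top B$ have a positive lower bound. Take a Lipschitz function $\chi$ which equals one near zero and vanishes from this bound onwards. Then $\chi(H)\binom0y=O(r^2)$, and $\rho(H)$ is bounded. The function $(1-\chi)\rho$ is Lipschitz on bounded intervals. Writing $\rho=(1-\chi)\rho+\rho\chi$, we obtain

$$\rho(H)\binom0y=\binom{0}{M(u)y}+O(r^2).$$

Combining this with (13), we have

$$\dot u=-a\Pi z_u+O(r^2),\qquad \dot z=-a\|\Pi z_u\|^2+O(r^2),\qquad\dot y=-M(u)y-Rv+O(r^2).$$

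Since $r<z^4\le a^2z^2$, the result follows from (14), with $M_t=M(u(t))$. □

Only (10)–(12) will be used in the rest of the analysis. This will allow us to treat the discrete algorithm by the same arguments. We write $\asymp$ when the ratio of two quantities lies between positive constants for large $t$.

**Lemma 3.3** *Let $x(t)$ be a continuous, piecewise $C^1$ curve which starts in $\mathcal W$ and satisfies (10)–(12) until it first leaves $\mathcal W$. If $\delta$ is small in terms of the constants in these relations, the curve can leave $\mathcal W$ only at a point with $u\in\partial U$. In terms of the time*

$$s(t)=\int_0^t\kappa az\,dt'$$

*it satisfies*

$$\frac{du}{ds}=F(u)+O(\sqrt a),\qquad\frac{d\log z}{ds}\le-\frac\kappa2\min_{\bar U}\|F\|^2. \tag{15}$$

*If it never leaves $\mathcal W$, then $r=O(e^{-\gamma t/2})$, $az\asymp1/t$ and $s(t)\asymp\log t$.*

PROOF. Relations (15) follow at once from (10) and (11). By (11), $z$ decreases, and the logarithmic derivatives of $z$ and $a$ are $O(az)$. In both Case A and Case B we also obtain

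$$c\le\frac{d}{dt}\frac1{az}\le C. \tag{16}$$

By (12), $-C\le\frac{d}{dt}\log r\le-\gamma+O(az)$. Hence neither $z$ nor $r$ reaches zero in finite time, and $r/z^4$ decreases.

It remains to control $e$. Let $M_tw=\lambda_tw$. We have $\dot w=O(az)$, $\dot w\perp w$ and $\|(I-\eta\eta^\top)w\|=\|e\|$. So (12) gives

$$\frac{d}{dt}(w^\top\eta)=(\eta^\top M_t\eta-\lambda_t)\,w^\top\eta+O(az\|e\|).$$

Here $\eta^\top M_t\eta-\lambda_t\ge\gamma\|e\|^2$ and $(w^\top\eta)^2=1-\|e\|^2\ge1/2$. Therefore

$$\frac{d}{dt}\|e\|^2\le-\gamma\|e\|^2+O(az\|e\|).$$

When $\|e\|\ge\frac12\sqrt a\,z$, the last term is $O(\sqrt a)\|e\|^2$. Thus $\|e\|/(\sqrt a\,z)$ decreases whenever it is at least $1/2$, and it never reaches one.

This proves the statement on leaving $\mathcal W$. The asymptotic statements follow from (16) and the bound on $\frac{d}{dt}\log r$. □

The field $X$ is bounded on $\mathcal W$. Hence a solution of (2) starting in $\mathcal W$ is a bounded regular trajectory unless $u$ reaches $\partial U$.

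## 4 Universality of the flow

Let $\zeta(s)$, $s\ge0$, be a curve in $\mathbb R^p$, and let $\xi$ denote the first $p$ coordinates of $x$. We say that a bounded regular trajectory *tracks* $\zeta$ if there is a continuous increasing function $s(t)\asymp\log t$ such that

$$\|\xi(t)-\zeta(s(t))\|=O(t^{-1/4}),\qquad f(x(t))=O(1/t),\qquad\|g(x(t))\|=O(e^{-ct}). \tag{17}$$

In this case $\xi$ and $\zeta$ have the same accumulation points. The following theorem is the main result of the paper.

**Theorem 4.1** *Let $\rho$ be non-constant. Let $\Phi$ be a polynomial vector field on $\mathbb R^p$, and let $K$ be a non-empty compact set which is positively invariant under $\zeta'=\Phi(\zeta)$. Then there is an instance of Problem 1, with $f=z^2/2$ for a coordinate $z$ of $u$ and with $g$ satisfying (R), for which the following hold.*

1. *Every solution of $\zeta'=\Phi(\zeta)$ starting in $K$ is tracked by a trajectory of (2).*
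2. *If $K$ is asymptotically stable, there is a non-empty open set of initial points each of whose trajectories tracks a solution approaching $K$.*

*All accumulation points of these trajectories are global minimizers. The degree of $g$ is at most three, and at most two if $\rho'$ is positive somewhere.*

PROOF. We may append to $\Phi$ the independent planar system

$$\omega'=(-\omega_2,\omega_1)+(1-\|\omega\|^2)\omega \tag{18}$$

and replace $K$ by its product with the unit circle. This preserves invariance and asymptotic stability. We may therefore assume that $\Phi$ has no zero on $K$.

Write $K_b$ for the open $b$-neighbourhood of $K$, and choose $b>0$ so that $\Phi\ne0$ on the closure of $K_{4b}$. Let $\psi_s$ be the flow of a smooth, compactly supported field which equals $\Phi$ on $K_{4b}$. Let $\Lambda>0$ be a Lipschitz constant of this field, so that $\psi_s$ has Lipschitz constant $e^{\Lambda|s|}$.

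We use Case A with $U=K_{4b}\times(-1,1)$. Choose $\kappa$ so that $\kappa\min_{\bar U}\|F\|^2\ge8\Lambda$, and take $g$ from Lemma 3.1.

Consider a trajectory in $\mathcal W$, parametrized by $s$. By (15),

$$\frac{d\xi}{ds}=\Phi(\xi)+O(\sqrt z),\qquad\sqrt{z(s)}\le\sqrt{z(s_0)}\,e^{-2\Lambda(s-s_0)}\quad(s\ge s_0).$$

The derivative of $\psi_{s_0-s}(\xi(s))$ is the Jacobian of $\psi_{s_0-s}$ applied to $d\xi/ds-\Phi(\xi)$. Hence

$$\Big\|\frac{d}{ds}\psi_{s_0-s}(\xi(s))\Big\|\le C\sqrt{z(s_0)}\,e^{-\Lambda(s-s_0)}\qquad(s\ge s_0). \tag{19}$$

Suppose that the trajectory never leaves $\mathcal W$. By (19), the limit $\zeta_\infty=\lim_{s\to\infty}\psi_{-s}(\xi(s))$ exists, and

$$\|\xi(s_0)-\psi_{s_0}(\zeta_\infty)\|\le C\sqrt{z(s_0)}\qquad(s_0\ge0). \tag{20}$$

Since $z^2\asymp1/t$ by Lemma 3.3, the trajectory tracks $\psi_s(\zeta_\infty)$. Its accumulation points have $z=0$ and $y=0$, so they are global minimizers. We now prove the two assertions.

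*Part 1.* Let $\zeta_0\in K$. For $\|\xi_0-\zeta_0\|\le b$, start the flow at

$$u_0=(\xi_0,\delta/2),\qquad y_0=\tfrac12(\delta/2)^4w(u_0).$$

This point lies in $\mathcal W$. We return to the time $t$ and put

$$\pi(t)=\psi_{-s(t)}(\xi(t)),\qquad D(t)=\max_{t'\le t}\operatorname{dist}(\xi(t'),K).$$

Take a continuous function $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,2b]$ and to zero on $[3b,\infty)$. Define

$$\Theta(\xi_0)=\xi_0+\int\chi(D(t))\,\dot\pi(t)\,dt,$$

where the integral extends from zero to the first exit from $\mathcal W$, which may be infinite. By (19) with $s_0=0$, the part of the integral beyond time $t$ has norm at most $C\sqrt\delta\,e^{-\Lambda s(t)}$.

By (16), $s(t)$ has a lower bound which is independent of $\xi_0$ and tends to infinity. The tails of the integral are therefore uniformly small. By Lemma 3.3, the integrand vanishes before any exit can occur. Continuous dependence on finite time intervals now shows that $\Theta$ is continuous.

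Choose $\delta$ so that $C\sqrt\delta\le b$. Then $\xi_0\mapsto\zeta_0+\xi_0-\Theta(\xi_0)$ maps the ball $\|\xi_0-\zeta_0\|\le b$ into itself. Brouwer's theorem gives a point $\xi_0$ with $\Theta(\xi_0)=\zeta_0$.

Suppose that for this point $D$ reaches $2b$, for the first time at $t$. The tail bound gives $\|\pi(t)-\zeta_0\|\le be^{-\Lambda s(t)}$, and hence

$$\|\xi(t)-\psi_{s(t)}(\zeta_0)\|\le b.$$

Since $\psi_{s(t)}(\zeta_0)\in K$, this is a contradiction. Thus $D<2b$ at all times. The trajectory stays in $\mathcal W$, and $\zeta_\infty=\Theta(\xi_0)=\zeta_0$.

*Part 2.* By asymptotic stability, there are $b_1\in(0,b)$ and $s_1>0$ such that all solutions starting in $K_{2b_1}$ stay in $K_b$, approach $K$, and lie in $K_{b_1/2}$ at time $s_1$. Start the flow at any point of $\mathcal W$ with $\xi\in K_{b_1}$. For small $\delta$, (15) and Gronwall's inequality show that $\xi$ stays in $K_{2b}$ for $s\le s_1$ and lies in $K_{b_1}$ at $s=s_1$. Repeating this argument, we see that the trajectory never leaves $\mathcal W$. By (20), $\zeta_\infty\in K_{2b_1}$ when $\delta$ is small. Hence $\psi_s(\zeta_\infty)$ solves $\zeta'=\Phi(\zeta)$ and approaches $K$. □

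The next theorem shows that strong convexity of the objective does not restore convergence.

**Theorem 4.2** *Let $\rho$ be non-constant. There is a map $g$ satisfying (R), with $d=2$ and the same bounds on its degree, such that the following holds for $f=\frac\delta2\|x\|^2$ and all small $\delta>0$. The origin is the only stationary point of Problem 1. There is a non-empty open set of initial points whose trajectories are bounded and regular and have the circle $\{\|u\|=1,\ y=0\}$ as their set of accumulation points.*

PROOF. Use Case B with $\kappa=1$. At feasible points $g_x=(0,B)$, so stationarity means $u=0$. Since $0<z<\delta$ in $\mathcal W$, the variable $u$ cannot reach $\partial U$. By Lemma 3.3, every trajectory starting in $\mathcal W$ stays there, with $z\to0$, $y\to0$ and $s\to\infty$. By (15), the polar angle of $u$ has derivative $1+O(\sqrt\delta)$ with respect to $s$. It therefore tends to infinity. □

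Combining Theorems 2.1 and 4.2, we obtain the dichotomy.

**Corollary 4.3** *For a positive $C^1$ function $\rho$ which is bounded near zero, the following are equivalent.*

1. *The function $\rho$ is constant.*
2. *Every bounded regular trajectory of (2) converges, for all analytic $f$ and $g$.*
3. *Every bounded regular trajectory of (2) converges, whenever $f$ is a strongly convex quadratic and $g$ has degree at most three and satisfies (R).*

**Remark 4.1.** In particular, the conclusion of Theorem 2.1 is lost when $G^{-1}$ in the Newton correction is replaced by $(G+\lambda_0I)^{-1}$, however small the fixed number $\lambda_0>0$ may be.

## 5 The algorithm

We now show that implicit time stepping does not remove this behaviour. In this section $\rho(\lambda)=\tau\lambda$, so that $X=-Qf_x-\tau g_x^\top g$. Let $t_0=0$ and $t_{k+1}=t_k+h_k$. At regular points, Algorithm GF of [20] takes the step

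$$x_{k+1}=x_k+h_k\big[I-\theta h_kX_x(x_k)\big]^{-1}X(x_k)+e^{-t_k(\|f_x\|^2+\|g_x\|^2)}\|g\|^2\,\mathbf 1. \tag{21}$$

Here $X_x$ is the Jacobian of $X$ and $\mathbf 1=(1,\dots,1)^\top$. The last term, evaluated at $x_k$, is a safeguard against singular points. We omit the stopping test, and call the piecewise linear curve with $x(t_k)=x_k$ the *polygon* of the iterates.

**Theorem 5.1** *Let $\rho(\lambda)=\tau\lambda$ and $0<\underline h\le\bar h<\infty$. After multiplying $f$ and $g$ by suitable positive constants, the conclusions of Theorems 4.1 and 4.2 hold for the polygons of (21), for every $\theta\in[0,1]$ and every sequence $h_k\in[\underline h,\bar h]$. The constraints are quadratic, and the safeguard may be included or omitted. The problems and the open sets of initial points do not depend on $\theta$ or on the particular sequence $h_k$.*

PROOF. Replacing $(f,g)$ by $(\sigma_1^2f,\sigma_1g)$ multiplies $X$ by $\sigma_1^2$. This amounts to multiplying the step sizes by $\sigma_1^2$. We may therefore work with the unscaled problem and assume that $h_k\le h_*$, where $h_*$ is fixed below and does not depend on $\delta$. The steps remain bounded away from zero, so the safeguard contributes $O(r^2)$ to the velocity of the polygon.

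It suffices to prove (10)–(12) on a segment starting at $x_k\in\mathcal W$, up to its first exit from $\mathcal W$. Indeed, the proofs of Section 4 use only Lemma 3.3 and continuous dependence on the initial point over finite times.

Fix $k$, and put $h=h_k$ and $r=\|y_k\|$. Make the linear change of variables $y=r\eta$, with $r$ held fixed. The linearly implicit step is invariant under this change. By (13) and the formula $g=B(u)y$, the transformed field and its Jacobian at $x_k$ differ by $O(r^2)$ from those of $Y+Z$, where

$$Y=(0,-M(u)\eta),\qquad Z=-\big(v^0,R(u,\eta)v^0\big),\qquad v^0=a\Pi z_u.$$

We denote Jacobians in $(u,\eta)$ by a prime. Since $L\eta$ is bounded away from zero, these Jacobians are bounded independently of $\delta$. Choose $h_*$ so that $h_*$ times the norm of each of $M$, $Y'+Z'$ and the Jacobian of the transformed field is at most $1/4$. Then the step is well defined, and the velocity $V=(\dot u,\dot\eta)$ of the segment satisfies

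$$V=Y+Z+\theta h(Y'+Z')V+O(r). \tag{22}$$

All quantities here are evaluated at $x_k$.

By (7) and (14),

$$v^0=O(az),\qquad (v^0)'=O(a),\qquad\big(a\|\Pi z_u\|^2\big)'=O(az). \tag{23}$$

Moreover, $v^0$ and $a\|\Pi z_u\|^2$ are homogeneous of degree zero in $\eta$. Their derivatives therefore vanish in the direction $(0,\eta)$.

Put $\tilde M=(I+\theta hM)^{-1}M$ and $V^0=(0,-\tilde M\eta)$. Then $V^0=Y+\theta hY'V^0$. Since $w$ is an eigenvector of $\tilde M$, the vector $V^0$ is a bounded multiple of $(0,\eta)$ plus $O(\|e\|)$. Hence $Z'V^0=O(a\|e\|+\|v^0\|)=O(az)$. Subtracting the equation for $V^0$ from (22) and using $r<a^2z^2$, we obtain

$$V=V^0+O(az). \tag{24}$$

In particular, $\dot u=O(az)$, and $V$ is a multiple of $(0,\eta)$ plus $O(\sqrt a\,z)$.

The first block of (22) reads $\dot u=-v^0-\theta h(v^0)'V+O(r)$. By (23) and homogeneity,

$$\dot u=-a\Pi z_u+O(a^{3/2}z).$$

Differentiating the identity $z_u^\top v^0=a\|\Pi z_u\|^2$ gives

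$$z_u^\top(v^0)'V=\big(a\|\Pi z_u\|^2\big)'V-(v^0)^\top z_{uu}\dot u=O(a^{3/2}z^2).$$

Therefore

$$z_u^\top\dot u=-a\|\Pi z_u\|^2+O(a^{3/2}z^2).$$

By (14), relations (10) and (11) hold at the start of the segment. Along the segment, $u$ changes by $O(az)$, so $z_u^\top\dot u$ changes by $O(a^2z^2)$. It follows that $z$ and $a$ change by factors $1+O(az)$. Thus (10) and (11) hold on the whole segment.

Finally, let $t'=t-t_k\in[0,h]$. By (24),

$$\dot y=-\tilde My_k+O(azr),\qquad y(t)=(I-t'\tilde M)y_k+O(azr).$$

Hence $\|y(t)\|$ is comparable to $r$, and (12) holds with

$$M_t=\tilde M(I-t'\tilde M)^{-1}=M\big(I+(\theta h-t')M\big)^{-1}.$$

We may evaluate $M$ here at $u(t)$ instead of $u_k$, since the difference is $O(az)$. The function $\lambda\mapsto\lambda/(1+(\theta h-t')\lambda)$ vanishes at zero, and its derivative on $[0,\|M\|]$ lies between $1/2$ and $2$. Since $M$ selects $w$ with gap $2\gamma$, the matrix $M_t$ is bounded and selects $w(u(t))$ with gap $\gamma$. □

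**Remark 5.1.** Algorithm GF stops when $\|X\|+\|g\|$ falls below a tolerance. This quantity tends to zero along the sequences above, so the algorithm stops for every positive tolerance. For the least norm problem, the point returned has norm greater than one, although the only stationary point is the origin.

## 6 Test problems

We give three instances of the results. The statements about them follow from the theorems, and no numerical computation is involved.

**Test 1.** A small example is available if constraints of higher degree are allowed. Let $u\in\mathbb R^2$, $y\in\mathbb R^3$ and $z=(\|u\|^2-1)/2$. Put

$$\mu=(-\|u\|^2,\ u_1-zu_2,\ u_2+zu_1),\qquad(\ell_0,\ell_1,\ell_2)=y+\mu\times y,$$

and consider

$$\min\ \tfrac\delta2(\|u\|^2+\|y\|^2)\quad\text{subject to}\quad\ell_0=\ell_1=\ell_2=0,\quad\ell_0+u_1\ell_1+u_2\ell_2=0.$$

This has the form (9) with $\sigma=\varepsilon=1$, and (R) holds because $\|\ell\|^2=\|y\|^2+\|\mu\times y\|^2$. For $u\ne0$, the vector $w=\mu/\|\mu\|$ is an eigenvector of $B^\top B$ with eigenvalue one, and the other eigenvalues are larger. Properties 1 and 2 of Lemma 3.1 thus hold in Case B, with $\kappa=1$, for every strictly increasing $\rho$. For small $\delta$, an open set of trajectories winds towards the unit circle.

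If the fourth constraint is deleted, every bounded trajectory of the flow of [20] converges to the origin, by Theorem 2.2. If it is kept and $\rho$ is constant, bounded regular trajectories converge by Theorem 2.1. In that case (3) shows that $\ell_1(0)u_1(t)+\ell_2(0)u_2(t)$ is constant, so the limit is not stationary when this constant is non-zero.

**Test 2.** Let $\Phi$ consist of $j$ independent copies of (18), multiplied by rationally independent positive numbers. The product $K$ of the unit circles is asymptotically stable, and every orbit in $K$ is dense in $K$. Theorems 4.1 and 5.1 give problems with quadratic constraints for the flow and the algorithm of [20]. For an open set of initial points, the first $2j$ coordinates accumulate at every point of a $j$-dimensional torus.

**Test 3.** Let $\Phi$ be the Lorenz field with the classical parameters, and let $K$ be its strange attractor, whose existence was proved by Tucker [18]. Theorem 4.1 gives a single problem with quadratic constraints for which every orbit on $K$ is tracked by a trajectory of the flow of [20]. Along these trajectories the constraint violation decays exponentially and the objective tends to its minimum at the rate $1/t$.

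## 7 Conclusion

We have studied the flows (2) with no constraint qualification at the accumulation points. Within this family, the Newton correction is the only one for which all bounded regular trajectories of all analytic problems converge. Each other correction reproduces arbitrary bounded polynomial dynamics on convex problems described with one redundant constraint. The same holds for the $\theta$-scheme of [20] with steps between positive bounds. The mechanism is a separation of time scales of the classical kind (cf. [19]): the direction of the residual relaxes quickly and then restricts the slow variables, however small the residual itself becomes.

The examples are degenerate by design. For the flow of [20], Theorem 2.2 shows that a continuum of singular points is necessary. We have not treated trajectories which reach a singular point in finite time or step sizes tending to infinity, and we do not know whether convergence can fail when there is only one constraint.
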